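# Maximizing Valuations with Consistent Substitutes and Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider integer-valued set functions on $n$ indivisible goods such that each pair of goods either always responds to prices as substitutes or always responds as complements. If all pairs are substitutes, the function is M$^\natural$-concave and a greedy algorithm maximizes it. If all pairs are complements, it is L$^\natural$-concave and submodular function minimization applies. We show that mixed cases are tractable as well, provided that a value oracle and the type of each pair are given. Maximization takes strongly polynomial time if the types are nested, for example if goods are substitutes within groups and complements across any number of groups. For arbitrary types it takes deterministic quasi-polynomial time. If the types are not given, exponentially many queries are necessary.

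**Keywords:** substitutes and complements, discrete convexity, submodular function minimization, demand oracle

## 1 Introduction

Gale–Politof [6] showed that parallel arcs of a network are substitutes and series arcs are complements. Murota–Shioura [14] explained this by discrete convexity: the optimal value is M$^\natural$-concave in the capacities of pairwise parallel arcs, and L$^\natural$-concave in the capacities of pairwise series arcs. Each of these two properties makes maximization efficient even when there is no underlying network. The two algorithms are quite different, however, and each treats a set of goods in which all pairs have the same type.

This paper asks whether it is enough that every pair has a definite type. We show that this alone gives a quasi-polynomial algorithm once the types are known, and that it gives a strongly polynomial algorithm when they are nested.

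### 1.1 Consistent Substitutes and Complements

Let $E$ be a set of $n$ goods and let $v:2^E\to\mathbf R$. The *demand* at a price vector $p\in\mathbf R^E$ is
$$D(p)=\arg\max\{v(X)-p(X)\mid X\subseteq E\},\qquad p(X)=\sum_{i\in X}p(i).$$
A *pattern* $\sigma$ assigns to each pair of distinct goods a sign, $\sigma(i,j)=-1$ for substitutes and $\sigma(i,j)=+1$ for complements. Writing $\chi$ for characteristic vectors, we call $v$ *$\sigma$-consistent* if it satisfies:

**(CSC)** If $D(p)=\{X\}$ and $D(p-\alpha\chi_i)=\{Y\}$ with $\alpha>0$, then $\sigma(i,j)\,(\chi_Y(j)-\chi_X(j))\ge0$ for all $j\neq i$.

Pairwise consistency of this kind appears in the work of Jagadeesan–Teytelboym [10] on the existence of equilibria. For $\sigma\equiv-1$ it is the gross substitutes condition [11], which is equivalent to M$^\natural$-concavity [5]. For $\sigma\equiv+1$ it is supermodularity, that is, L$^\natural$-concavity on $\{0,1\}^E$. The following result is classical.

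**Theorem 1.1** ([8, 9, 13, 15]). *If $\sigma\equiv-1$ or $\sigma\equiv+1$, a $\sigma$-consistent function given by a value oracle can be maximized in strongly polynomial time.*

Mixed patterns occur in network flows [6, 7]. More generally, let $\Gamma$ be a totally unimodular matrix and put
$$F(c)=\max\{w^{\mathrm T}\xi\mid \Gamma\xi=\mathbf 0,\ d\le\xi\le c\},$$
where $c$ and $d$ are integral and the problem is feasible. A *circuit* is a nonzero $\{0,\pm1\}$-vector of minimal support in the kernel of $\Gamma$. The circuit argument of [14] adapts to mixed sets of columns.

**Proposition 1.2.** *Let $E$ be a set of columns such that $\sigma(i,j)\pi(i)\pi(j)\ge0$ for all circuits $\pi$ and all distinct $i,j\in E$. Then $v(X)=F(c+\chi_X)$ is $\sigma$-consistent.*

### 1.2 Maximization under Mixed Patterns

Suppose that the goods are the leaves of a rooted tree whose inner nodes carry signs, and that $\sigma(i,j)$ is the sign of the lowest common ancestor of $i$ and $j$. We call such a pattern *nested*. We use the same word for its *reorientations*, obtained by choosing $Y\subseteq E$ and reversing the signs of the pairs with exactly one good in $Y$.

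**Theorem 1.3.** *Let $\sigma$ be a nested pattern. Given $\sigma$ and a value oracle for a $\sigma$-consistent function $v:2^E\to\mathbf Z$, a maximizer of $v$ can be found in strongly polynomial time.*

**Theorem 1.4.** *Let $\sigma$ be any pattern. Given $\sigma$ and a value oracle for a $\sigma$-consistent function $v:2^E\to\mathbf Z$ whose values have at most $L$ bits, a maximizer of $v$ can be found deterministically in time $(nL)^{O(\log n)}$.*

Since $v-p$ is $\sigma$-consistent whenever $v$ is, these theorems also compute a demanded set at any rational prices.

Some mixed cases were known to be tractable. Sun–Yang [16] considered two groups of goods that are substitutes within a group and complements across the groups. This case reduces to gross substitutes by a reorientation. Lang–Yang [12] consider more groups and show that the resulting demand type is unimodular essentially only in the two-group case. Theorem 1.3 allows any number of groups and any depth of nesting.

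The closest algorithmic work is that of Baldwin–Dütting–Feldman–Schlesinger [1]. They compute demand from value queries whenever the directions in which demand can change come from a known list of polynomial size. We share their first step, which is to introduce the goods one at a time. In our setting there may be exponentially many directions, and a single direction may trade one large set for another.

The next proposition shows that the pattern must be given, and that consistent functions are not confined to nested patterns.

**Proposition 1.5.** (i) *If $\sigma$ is nested but not given, a deterministic maximization algorithm needs $2^n-1$ queries in the worst case.*

(ii) *For every pattern $\sigma$ on $E$ there is a consistent function on $E$ and $O(n^2)$ further goods such that every pattern for which it is consistent agrees with $\sigma$ on $E$.*

It also matters that (CSC) concerns responses to prices. Prescribing only the signs of the second differences of $v$ would include the maximum cut problem. We do not know whether the bound in Theorem 1.4 can be made polynomial.

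The main difficulty in the proofs is that a large set of complements may have a joint value that none of its proper subsets reveals, while adding substitutes may conceal that value again. We locate such sets by starting with all goods in the endowment and releasing them one at a time. Section 2 collects elementary facts, and Section 3 contains the proofs.

## 2 Definitions and Elementary Facts

### 2.1 Edges and Operations

We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$. A pair of distinct sets $\{X,Y\}$ is an *edge* of $v$ if $D(p)=\{X,Y\}$ for some $p$. By perturbing $p$, we see that every edge of the polytope $\operatorname{conv}\{\chi_X\mid X\in D(p)\}$ is an edge of $v$. The following proposition describes consistency as a demand type in the sense of [2].

**Proposition 2.1.** *A function is $\sigma$-consistent if and only if, for every edge $\{X,Y\}$, the vector $\pi=\chi_Y-\chi_X$ satisfies $\pi(i)\pi(j)=\sigma(i,j)$ for all distinct $i,j$ in its support.*

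*Proof.* If $D(p)=\{X,Y\}$ and $\pi(i)\neq0$, apply (CSC) to $p\pm\varepsilon\chi_i$ for small $\varepsilon>0$. Conversely, suppose $X\ne Y$ in (CSC). Then $X$ is the unique best set without $i$, and $Y$ is the unique best set with $i$. Hence the demand is $\{X,Y\}$ at an intermediate price of $i$. □

Consistency is preserved by adding an affine function and by the following operations.

- *Reorientation* $X\mapsto v(X\triangle Y)$, with the pattern reoriented accordingly.
- *Minors* $v_Y^S(X)=v(Y\cup X)-v(Y)$ for $X\subseteq S$, where $S\cap Y=\emptyset$. Extreme prices outside $S$ turn an edge of the minor into an edge of $v$. We write $v/j$ for $v_{\{j\}}^{E-j}$.
- *Projections*, defined for $C\subseteq E$ and $r\in\mathbf R^C$ by
$$v^{C,r}(X)=\max\{v(X\cup B)-r(B)\mid B\subseteq C\}\qquad(X\subseteq E\setminus C).$$

A maximizer $B$ in the last formula is a *response* to $X$. Since the graph of a polytope is connected, each edge $\{X,Y\}$ of a projection *lifts* to an edge $\{X\cup B,Y\cup B'\}$ of $v$, where $B$ and $B'$ are responses. This proves that projections are consistent.

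Applying Proposition 2.1 to minors on two goods gives
$$\sigma(i,j)\,[v(X+i+j)-v(X+i)-v(X+j)+v(X)]\ge0\qquad(i,j\notin X).\tag{2.1}$$

### 2.2 Supermodular Functions

We use the following standard facts [4]. Let $f$ be supermodular on $2^Q$ with $f(\emptyset)=0$. A *base* is a vector $p$ with $p(X)\ge f(X)$ for all $X\subseteq Q$ and $p(Q)=f(Q)$. The marginal values along any ordering of $Q$ form a *greedy* base, for which equality holds on every initial segment.

We call $f$ *connected* if $f(Q)>f(X)+f(Q\setminus X)$ for all nonempty $X\subsetneq Q$. This is equivalent to the existence of a *strict* base, for which equality holds only on $\emptyset$ and $Q$. A strict base is obtained by averaging a greedy base with the bases reached from it by a maximal step in each direction $\chi_i-\chi_j$. For integral $f$, its entries have a common denominator of at most $|Q|^2$.

In general $f$ is the direct sum of its connected restrictions to the *components* of $Q$. Every connected subset lies in one component, and $f(Q)=f(X)+f(Q\setminus X)$ holds exactly when $X$ is a union of components. Components, strict bases and maximizers of $f$ can be computed in strongly polynomial time.

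## 3 Proofs

Throughout, $v$ is $\sigma$-consistent and $v(\emptyset)=0$. Let $G$ be the graph on $E$ in which $i$ and $j$ are adjacent when $\sigma(i,j)=+1$. We use the following notation.

- $N(T)$ is the set of goods outside $T$ that are adjacent to all of $T$.
- $N[i]=N(i)+i$ and $W(i)=E\setminus N[i]$. A good $i$ is *universal* if $W(i)=\emptyset$.
- $\lambda(X,Y)=v(X\cup Y)-v(X)-v(Y)$ for disjoint $X$ and $Y$.
- $R(Z)=\{p\in\mathbf R^Z\mid p(X)\ge v(X)\text{ for all }X\subseteq Z\}$. A set $X$ is *tight* if $p(X)=v(X)$, and $p\in R(Z)$ is *interior* if only $\emptyset$ is tight.

By (2.1), $v$ is supermodular on every clique of $G$.

### 3.1 Basic Properties of Blocks

A *block* is a nonempty set $K$ such that $\{\emptyset,K\}$ is an edge. Equivalently, it is a nonempty clique on which $v$ is connected. Hence a block $T$ is not maximal under inclusion if and only if $\lambda(T,Y)>0$ for some clique $Y\subseteq N(T)$.

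An *exchange* of a block $Q$ is a block $Q'\not\subseteq Q$ that meets $Q$ and for which $\{Q,Q'\}$ is an edge. Put $A=Q'\setminus Q$. By Proposition 2.1,
$$\text{no good of }Q\setminus Q'\text{ is adjacent to a good of }A,\qquad Q'=A\cup(Q\cap N(A)).\tag{3.1}$$

**Proposition 3.1.** *Let $Q$ be a block. Suppose that $p$ is a base on $Q$ and that its restriction to $E\setminus Q$ lies in $R(E\setminus Q)$. Then $p\in R(E)$ if and only if $p(Q')\ge v(Q')$ for every exchange $Q'$ of $Q$.*

*Proof.* The facets of the full-dimensional polyhedron $R(E)$ correspond to the blocks. Within its hyperplane, the facet of $Q$ is defined by the blocks $T$ whose facets meet it in codimension two.

At a relative interior point of such an intersection, the demand spans a polygon with $\{0,1\}$-vertices in which $\emptyset$ has the neighbors $Q$ and $T$. The polygon projects injectively onto two coordinates, so it is a triangle or a parallelogram. In a triangle, $\{Q,T\}$ is an edge. In a parallelogram, $\chi_Q+\chi_T$ is a vertex, so $Q\cap T=\emptyset$. Thus $T$ is contained in $Q$, is disjoint from $Q$, or is an exchange of $Q$. □

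**Proposition 3.2.** *If blocks $K$ and $T$ intersect, then $T\cup(K\cap N(T))$ is a block. It is reached from $K$ by a sequence of exchanges that bring in only goods of $T$.*

*Proof.* We use induction on $|T\setminus K|$, the case $T\subseteq K$ being trivial. Restrict $v$ to $K\cup T$. Let $p$ consist of a base on $K$ with $K\cap T$ tight and a base on $T\setminus K$. Since $T$ is connected,
$$p(T)=v(K\cap T)+v(T\setminus K)<v(T).$$
By Proposition 3.1, $K$ has an exchange $K'\subseteq K\cup T$. By (3.1), $K\setminus K'$ is disjoint from $T\cup N(T)$. Hence $K'\cap T\supsetneq K\cap T$ and $K'\cap N(T)=K\cap N(T)$, and the induction hypothesis applies to $K'$. □

Let $U(k)$ be the union of the blocks containing $k$. Applying Proposition 3.2 with $k\in K$ gives the following.

**Proposition 3.3.** *Let $k$ be universal.*

(i) *Every block that meets $U(k)$ is contained in a block containing $k$.*

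(ii) *A block $T\ni k$ is maximal if and only if $N(T)\cap U(k)=\emptyset$. In that case $T$ contains every universal good of $U(k)$.*

We next relate blocks to projections.

**Proposition 3.4.** *Let $r\in R(C)$ be interior and put $\tilde v=v^{C,r}$.*

(i) *If $M$ is a block of $\tilde v$, then $M\cup B$ is a block of $v$ for some response $B$ to $M$.*

(ii) *Let $M\cup B$ be a block of $v$ with $\emptyset\ne M\subseteq N(C)$ and $B\subseteq C$. Suppose that $B$ uniquely maximizes $v(M\cup B')-r(B')$ among the cliques $B'\subseteq C$. Then $M$ is a block of $\tilde v$, and $B$ is a response to it.*

(iii) *Suppose that responses are unique. Let $K$ and $T$ be intersecting blocks of $\tilde v$, and let $a\in C\cap N(T)$. If the response to $K$ contains $a$, then so does the response to $T\cup(K\cap N(T))$.*

*Proof.* (i) Lift the edge $\{\emptyset,M\}$. The only response to $\emptyset$ is $\emptyset$.

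(ii) For $M'\subseteq M$ put $f(M')=\max\{v(M'\cup B')-r(B')\mid B'\subseteq B\}$. This function is supermodular. Suppose that $f(M)=f(M_1)+f(M_2)$ for a proper partition of $M$, with maximizers $B_1$ and $B_2$. Then
$$f(M)\le[v(M\cup B_1\cup B_2)-r(B_1\cup B_2)]+[v(B_1\cap B_2)-r(B_1\cap B_2)]\le f(M)+0 .$$
Equality forces $B_1\cup B_2=B$, $B_1\cap B_2=\emptyset$ and $\lambda(M_1\cup B_1,M_2\cup B_2)=0$. This is impossible for a block, so $f$ is connected.

For any base $q$ of $f$, the vector $(q,r)$ is a base on $M\cup B$. Every exchange of $M\cup B$ within $M\cup C$ contains $M$, so its inequality holds by the choice of $B$. Proposition 3.1 gives $(q,r)\in R(M\cup C)$, that is, $q(M')\ge\tilde v(M')$ for all $M'\subseteq M$. Since $q$ is an arbitrary base, $\tilde v=f$ on $2^M$.

(iii) Lift the exchanges given by Proposition 3.2. Each brings in a good adjacent to $a$, so none removes $a$, by Proposition 2.1. □

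A *cover* of $v$ specifies, for each good, a maximal block containing it.

**Proposition 3.5.** *If $j$ is universal, a cover of $v$ can be computed from a cover of $v/j$ in strongly polynomial time.*

*Proof.* Let $P$ be a maximal block of $v/j$ such that $P+j$ is not a block of $v$. We claim that $P$ is a maximal block of $v$ and is disjoint from $U(j)$.

A component of $P+j$ that avoids $j$ also splits off from $P$ under $v/j$, so it equals $P$. Thus $P$ is a block of $v$, and $\lambda(P,\{j\})=0$. If $P$ meets $U(j)$, then Proposition 3.3 gives a block $(P\cup Z)+j$ with $Z$ disjoint from $P+j$. By maximality, $P$ is a component of $P\cup Z$ under $v/j$. Therefore
$$v((P\cup Z)+j)=v(P+j)+v(Z+j)-v(\{j\})=v(P)+v(Z+j),$$
a contradiction. So $P$ avoids $U(j)$, and by Proposition 3.3 so does every block $K\supseteq P$ of $v$. Then $\{j\}$ is a component of $K+j$, so $K$ is a block of $v/j$ and $K=P$. This proves the claim.

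By the claim, the block $\{j\}$ and the blocks $P+j$ obtained from the other members of the cover have union $U(j)$. Let $T$ be one of these blocks. While $N(T)$ meets another of them, say $K$, replace $T$ by $T\cup(K\cap N(T))$. The result is a maximal block by Propositions 3.2 and 3.3. □

### 3.2 Reduction to Finding a Maximal Block

Number the goods and replace $v(X)$ by $2^nv(X)+\sum_{i\in X}2^{i-1}$, so that all values are distinct. Suppose that the maximizer $X$ on the goods $1,\dots,k-1$ is known. It suffices to find the best subset $K$ of $\{1,\dots,k\}$ that contains $k$.

Restrict $v$ to these goods, reorient by $X$, and normalize. Let $K$ now denote the reoriented set. At the price vector $v(K)\chi_k$ the demand is $\{\emptyset,K\}$. Thus $K$ is a block, and $W(k)$ may be discarded. Maximization therefore reduces to $n$ instances of the following problem.

**(P)** The good $k$ is universal, all values are distinct, and $v(Z)<0$ for all nonempty $Z\subseteq E-k$. Find the best set $K$ containing $k$.

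If $G$ is a clique, (P) is a submodular function minimization. Otherwise we discard goods by the next proposition.

**Proposition 3.6.** *In (P), let $C\subseteq E-k$. Let $T\ni k$ be a maximal block of $v^{C,\mathbf 0}$, and let $B$ be the response to $T$. Then $B$ is a clique, and it contains every good of $K\cap C$ that is adjacent to all of $E\setminus C$.*

*Proof.* The set $B$ is a clique by Proposition 3.4 (i). The price vector $v(K)\chi_k$ shows that $K\setminus C$ is a block of the projection, with response $K\cap C$. By Proposition 3.2 and the maximality of $T$, we have $T\cup((K\setminus C)\cap N(T))=T$. Now apply Proposition 3.4 (iii). □

### 3.3 Proof of Theorem 1.3

A graph arises from a signed tree as in Section 1.2 exactly when it has no induced path $P_4$ on four vertices [3]. Such a graph is a *cograph*. A binary tree for it can be found in polynomial time. We identify a node with its set of leaves, and call it a *join node* if its sign is $+1$ and a *union node* otherwise.

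For a nested pattern, the graph in (P) is a cograph. Otherwise it would contain $P_4$ together with a universal vertex. The reorientations of that five-vertex graph are the graph itself, $P_4$ with an isolated vertex, the bull and the 5-cycle. All of them contain an induced $P_4$, so no reorientation of the pattern would be a cograph.

We first compare two competing cliques. Let $A_1$ and $A_2$ be disjoint nonempty cliques with no adjacency between them, and put $C=A_1\cup A_2$. A nonempty set $M\subseteq N(C)$ is a *context* if $M\cup B$ is a block for some nonempty $B\subseteq C$. An index $s\in\{1,2\}$ is *best* for $M$ if $\lambda(M,A_s)\ge\lambda(M,A_{3-s})$.

**Proposition 3.7.** (i) *If $s$ is best for a context $M$, then $M\cup A_s$ has a component $M\cup B_s$ with $\emptyset\ne B_s\subseteq A_s$.*

(ii) *If two contexts intersect, an index that is best for one is best for the other.*

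*Proof.* (i) Let $M\cup B$ be a block with $\emptyset\neq B\subseteq C$. The statement is clear if $B\subseteq A_s$. Otherwise $\lambda(M,A_s)\ge\lambda(M,B)>0$, so some component $T$ of $M\cup A_s$ meets both $M$ and $A_s$. Proposition 3.2 with $K=M\cup B$ shows that $T\cup M$ is a block. Hence $M\subseteq T$.

(ii) Suppose that $s$ is best for $M$ but not for $M'$, where $M\cap M'\ne\emptyset$. Let $r^0$ consist of strict bases on the components of $A_1$ and of $A_2$. Every block in $C$ lies in $A_1$ or in $A_2$, so $r^0\in R(C)$. For $A\subseteq A_t$ we have
$$v(M\cup A)-v(M)-r^0(A)\le\lambda(M,A_t),$$
with equality exactly when $A_t\setminus A$ is a union of components of $M\cup A_t$. If $t$ is best, the smallest such $A$ is the set $B_t$ in (i). The same statements hold for $M'$.

Put $r=r^0+\varepsilon$, where $\varepsilon$ is a small generic positive vector with $\varepsilon(A_s)<\varepsilon(a)$ for all $a\in A_{3-s}$. By Proposition 3.4 (ii), $M$ and $M'$ are blocks of $v^{C,r}$. Their responses are nonempty subsets of $A_s$ and $A_{3-s}$, respectively. Let $M''=M'\cup(M\cap N(M'))$. Applying Proposition 3.4 (iii) to $(M,M')$ and to $(M',M'')$, we see that the response to the block $M''$ contains both responses. It is therefore not a clique, contrary to Proposition 3.4 (i). □

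**Proposition 3.8.** *Let $G$ be a cograph and let $j$ be universal. A cover of the restriction of $v$ to $E-j$ can be computed from a cover of $v$ in strongly polynomial time.*

*Proof.* By Proposition 3.3, a good lies in $U(j)$ exactly when its block in the cover contains $j$. For the other goods we keep the given blocks.

Take a binary tree for the cograph on $U(j)-j$. For each node $D$ define a clique $A(D)\subseteq D$ as follows.

- At a leaf, $A(D)=D$.
- At a join node with children $D_1,D_2$, put $A(D)=A(D_1)\cup A(D_2)$.
- At a union node, take a block $P$ of the cover that meets $D$. Put $A(D)=A(D_s)$, where $s$ maximizes $\lambda(P\setminus D,A(D_s))$.

**Claim.** If a block $K\not\subseteq D$ meets $D$, then $(K\setminus D)\cup B$ is a block for some nonempty $B\subseteq A(D)$.

We prove this by induction on $D$. It is trivial at a leaf. At a join node, apply the hypothesis in turn to the children that $K$ meets. At a union node, choose a block $K^+\supseteq K+j$. Each of $K$, $K^+$ and $P$ meets only one child. By the hypothesis, $K\setminus D$, $K^+\setminus D$ and $P\setminus D$ are contexts for $A(D_1)$ and $A(D_2)$. The second contains the first and shares $j$ with the third. The claim now follows from Proposition 3.7.

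For $i\in U(j)-j$, let $A_i$ consist of $i$ and all the sets $A(D')$ such that $i\notin D'$ and the parent of $D'$ is a join node containing $i$. Let $P_i$ be the component of $i$ in the clique $A_i$. We show that $P_i$ is a maximal block in $E-j$.

Suppose that $K\supsetneq P_i$ is a block avoiding $j$, and take $x\in K\setminus P_i$. Then $K\subseteq U(j)$. If $x\notin A_i$, let $D$ be the highest union node that contains $x$, avoids $i$, and whose chosen child avoids $x$. We have $A(D)\subseteq A_i$. Moreover $A(D)\cap K=\emptyset$, since no good of $A(D)$ is adjacent to $x$. Applying the claim to $D$ in this case, we obtain in either case a block $K'$ that avoids $j$ and contains both $i$ and some $x'\in A_i\setminus P_i$.

Apply the claim successively to the maximal nodes $D$ that avoid $i$ and $x'$ and meet $K'$. Since $K'$ is a clique, their parents are join nodes. As $i,x'\in A_i$, it follows that $A(D)\subseteq A_i$. We end with a block inside $A_i$ that contains $i$ and $x'$, contrary to $x'\notin P_i$. □

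**Proposition 3.9.** *If $G$ is a cograph, a cover of $v$ can be computed in strongly polynomial time.*

*Proof.* We describe a procedure that *releases* a node $D$ of the tree. Its input is a cover of $v_Y^S$, where $D\subseteq Y$ and $S\subseteq N(D)$. Its output is a cover of $v_{Y\setminus D}^{S\cup D}$. Releasing the root with $Y=E$ and $S=\emptyset$ proves the proposition.

A leaf is released by Proposition 3.5. A join node is released by releasing its two children one after the other.

For a union node with children $D_1,D_2$, we do the following for $s=1,2$, starting each time from the input cover. We remove the goods of $D_{3-s}$ from $Y$ one at a time, using Proposition 3.5 followed by Proposition 3.8, so that the ground set remains $S$. Then we release $D_s$. This gives a cover of $v_{Y\setminus D}^{S\cup D_s}$.

It remains to merge the two covers. A block of the $s$-th cover that meets $D_s$ is maximal in $S\cup D$, since no clique meets both children. So we need only consider a good $i\in S$ whose blocks $P_1$ and $P_2$ both lie in $S$. A block $K\supsetneq P_1$ would meet $D_2$. Then $P_2\cup(K\cap N(P_2))$ would be a block in $S\cup D_2$ larger than $P_2$. Hence $P_1$ is maximal.

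Each node is released once, so Propositions 3.5 and 3.8 are used $O(n^2)$ times. □

We can now solve (P). If $G$ is not a clique, take a lowest union node $C$. Its children are cliques, and $k\notin C$. After one child is reoriented, all pairs in $C$ are complements. Hence a value of $v^{C,\mathbf 0}$ is computed by one submodular function minimization.

If $K$ meets $C$, then $K\subseteq C\cup N(C)$. Apply Propositions 3.9 and 3.6 to the restriction of (P) to this set. We obtain a clique $B\subseteq C$ with $K\cap C\subseteq B$, and we discard a child of $C$ that is disjoint from $B$. After at most $n$ such steps $G$ is a clique. This proves Theorem 1.3.

### 3.4 Proof of Theorem 1.4

Consider an instance of (P) with $m\le n$ goods. Until the last two paragraphs of this subsection we assume
$$|W(i)|\le m/10\qquad(i\in E).\tag{3.2}$$
A *local problem* is to maximize $v-p$ over the subsets of a set covered by one clique and at most four sets $W(i)$, the other goods being fixed. The projection onto the clique is supermodular. A local problem therefore reduces to polynomially many maximizations of consistent functions on at most $0.4m$ goods. We call a procedure *efficient* if it runs in polynomial time apart from solving local problems.

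The propositions below are applied to functions obtained from the instance by taking minors and by projecting out goods of at most three sets $W(i)$. For these functions we can maximize efficiently over any *local set*, meaning a set covered by one clique and one set $W(i)$. We scale each function to be integer-valued.

Given an ordering of a set $Z$, define successively
$$p(i)=\max\{v(X+i)-p(X)\mid X\text{ consists of predecessors of }i\}.$$
We call such a vector *minimal* on $Z$. It lies in $R(Z)$, and every good of $Z$ lies in a tight set. If the ordering starts with a clique $Y$, then $p$ is a greedy base on $Y$. We compute minimal vectors only on local sets; on other sets they serve only in the analysis.

**Proposition 3.10.** *Let $T$ be a clique, let $Z\subseteq N(T)$, and let $p$ be minimal on $Z$. For every clique $Y\subseteq Z$,*
$$v(T\cup Y)-v(Y)\le\max\{v(T\cup X)-p(X)\mid X\subseteq Z\}.$$

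*Proof.* The projection of $v-p$ from $Z$ onto $Y$ is supermodular and has maximum $0$. Its maximizers are closed under union and cover $Y$. Hence some tight set $X$ contains $Y$. By (2.1), $v(T\cup X)-v(X)\ge v(T\cup Y)-v(Y)$. □

Two efficient subroutines are used repeatedly.

*Test.* Let $Q$ be a block and let $Z$ be disjoint from $Q$, with $Q\cup Z$ local. Let $p$ be a base on $Q$ and lie in $R(Z)$ on $Z$. We decide whether $p\in R(Q\cup Z)$. If not, we shrink $Z$ to an inclusion-minimal set $A$ with $p\notin R(Q\cup A)$. By Proposition 3.1 and (3.1), $A\cup(Q\cap N(A))$ is an exchange of $Q$ whose inequality is violated.

*Local extension.* Let $T$ be a block and let $Z\subseteq N(T)$, with $T\cup Z$ local. Run the test with a base on $T$ and a minimal vector on $Z$. By Proposition 3.10, it returns a block in $T\cup Z$ properly containing $T$ whenever one exists.

An *atlas* of $v$ specifies, for each pair of goods that lie in a common block, one such block. With an atlas we can extend any block $T$ to a maximal block. Indeed, suppose that a block $K$ properly contains $T$, and let $i\in T$ and $a\in K\setminus T$. Proposition 3.2 then enlarges $T$ by means of the block specified for $\{i,a\}$. In particular, an atlas yields a cover.

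**Proposition 3.11.** *Suppose that we are given an atlas, a block $Q_0$, and sets $\emptyset\ne T\subseteq P\subseteq Q_0$. We can efficiently find a maximal block $Q\supseteq P$ that maximizes $\mu(Q)=v(Q)-v(Q\setminus T)$ among all cliques containing $P$.*

*Proof.* We work on $P\cup N(P)$. By supermodularity, $\mu$ does not decrease when a clique is enlarged. We maintain a maximal block $Q\supseteq P$ and a number $\delta$, initially a power of two that exceeds the range of $\mu$.

Put $Y=Q\setminus T$, and let $p$ be a greedy base on $Q$ for an ordering that starts with $Y$. Then $p(T)=\mu(Q)$. For each $b\in Q$, extend the prices on $Y$ to a minimal vector on $Y\cup W(b)$, still written $p$. Run the test for $Q$ and $W(b)$ with the prices $p+\delta\chi_{W(b)}$. A violated exchange $Q'$ contains $P$ and satisfies
$$\mu(Q')\ge v(Q')-p(Q'\setminus T)>\mu(Q)+\delta .$$
In that case we replace $Q$ by a maximal block containing $Q'$ and repeat.

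Suppose that no test finds a violation. Since $Q$ is maximal, each exchange $Q'$ omits some $b\in Q$, and so lies in $Q\cup W(b)$. Proposition 3.10 then gives $\mu(Q')\le\mu(Q)+n\delta$. Now extend the prices on $Y$ to a minimal vector on all goods outside $T$, and add $n\delta$ to each price outside $Q$. The resulting vector satisfies the inequality of every exchange, and hence of every set, by Proposition 3.1. Applying Proposition 3.10 again, we see that the maximum of $\mu$ is at most $\mu(Q)+n^2\delta$.

We stop if $n^2\delta<1$, and otherwise halve $\delta$. There are at most $2n^2$ replacements for each value of $\delta$. □

We now show that an atlas can be maintained under deletion, projection and release.

**Proposition 3.12.** *From an atlas of $v$ we can efficiently compute an atlas of its restriction to $E-w$.*

*Proof.* Let $i,a\in E-w$ be a pair with a specified block $K_0$. We work on $E'=N[i]\cap N[a]$. Starting from $T=\{i\}$, we grow a block $T\subseteq E'-w$.

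The block $Q_0=T\cup(K_0\cap N(T))$ contains $i$ and $a$. If it avoids $w$, we are done. Otherwise apply Proposition 3.11 with $T+w$ and $T+w+a$ in the roles of $T$ and $P$. Write the resulting block as $Q=(T+w)\cup Y$, with $Y$ disjoint from $T+w$. Put
$$Z=(N(T)\cap E')-w,\qquad Z_0=Y\cup(Z\cap W(w)).$$
If local extension enlarges $T$ within $T\cup Z_0$, we repeat with the larger block.

If it does not, we claim that $T$ is maximal in $E'-w$. Let $p$ be minimal on $Z$ for an ordering that starts with $Y$. Extend it by a base on $T$ and by $p(w)=v(Q)-v(Q-w)$. Since $\lambda(T,Y)=0$, this is a base on $Q$, and $p(T+w)=v(Q)-v(Y)$.

Let $Q'$ be an exchange of $Q$ in $(T+w)\cup Z$. It contains $T+a$ by (3.1). If $w\in Q'$, the choice of $Q$ gives
$$v(Q')\le p(T+w)+v(Q'\setminus(T+w))\le p(Q').$$
If $w\notin Q'$, then $Q'\setminus T\subseteq Z_0$, so $v(Q')=v(T)+v(Q'\setminus T)\le p(Q')$. Thus $p\in R((T+w)\cup Z)$ by Proposition 3.1. Proposition 3.10 now gives $\lambda(T,Y')\le0$ for every clique $Y'\subseteq Z$, which proves the claim.

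By Proposition 3.3 (ii), some block avoiding $w$ contains $i$ and $a$ if and only if $a\in T$. □

The next two proofs use the following observation. Let $S$ be a ground set and let $w\notin S$. To compute an atlas on $S$, it suffices to solve this problem:

**(Q)** Given $b\in S\cap N(w)$ and a set $S'$ with $b\in S'\subseteq S\cap N[b]$, find a block containing $b$ that is maximal in $S'$.

To see this, suppose that a block contains $i$ and $a$. If it lies in $W(w)$, repeated local extension of $\{i\}$ within $S\cap W(w)\cap N[i]\cap N[a]$ finds such a block. Otherwise it contains some $b\in N(w)$, and the solution of (Q) for $S'=S\cap N[b]\cap N[i]\cap N[a]$ contains $i$ and $a$. Both assertions follow from Proposition 3.3 (ii).

**Proposition 3.13.** *Let $\rho>v(\{w\})$. From an atlas of $v$ we can efficiently compute an atlas of $\tilde v=v^{\{w\},\rho}$.*

*Proof.* We solve (Q) for $\tilde v$. By Proposition 3.12 we may restrict $v$ to $S'+w$, where $b$ is universal. If $w\in U(b)$, apply Proposition 3.11 with $T=P=\{w\}$. This gives a maximal block $Q$, which contains $b$, and we put $\mu^*=v(Q)-v(Q-w)$. If $w\notin U(b)$, put $\mu^*=v(\{w\})$.

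For a clique $X\subseteq U(b)-w$ and $X'=X\cap N(w)$, we have
$$v(X+w)-v(X)\le v(X'+w)-v(X')\le\mu^*.$$
The first inequality follows from (2.1). The second follows from the choice of $Q$ if $w\in U(b)$, and from Proposition 3.3 (i) otherwise. Also, every block of $\tilde v$ containing $b$ lies in $U(b)$, by Proposition 3.4 (i).

If $\mu^*\le\rho$, then $\tilde v=v$ on the cliques in $U(b)-w$. The two functions therefore have the same blocks containing $b$ within $S'$, and Proposition 3.12 applies.

If $\mu^*>\rho$, then $Q-w$ is a block of $\tilde v$ by Proposition 3.4 (ii). By Proposition 3.3 (ii), every good of $U(b)-w$ in $N(Q-w)$ lies in $W(w)$. Hence repeated local extension of $Q-w$ within $(Q-w)\cup W(w)$ gives a maximal block of $\tilde v$. □

**Proposition 3.14.** *For any good $j$, an atlas of $v$ can be computed efficiently from an atlas of $v/j$.*

*Proof.* Suppose first that $j$ is universal. For an adjacent pair $i,a$, restrict to $N[i]\cap N[a]$ by Proposition 3.12, and compute a cover of $v$ there by Proposition 3.5. The block of $i$ in this cover contains $a$ if any block contains both.

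For general $j$, this argument yields an atlas on $N[j]$, which accounts for all blocks containing $j$. It remains to compute an atlas on $E-j$, so we solve (Q) with $w=j$. It suffices to enlarge a given block $T\ni b$ within $S'$, or to certify that it is maximal. Put
$$Z=N(T)\cap S',\qquad C=(T\cup Z)\cap W(j).$$
By local extension we may assume that $T$ is maximal in $T\cup C$.

Let $q$ be a strict base on $T$. Let $p$ be minimal on $Z$ for an ordering that starts with $Z\cap C$. Put $\hat p=(q,\ p+\chi_Z/n)$, and let $r$ be its restriction to $C$. Only $r$ has to be computed. By Proposition 3.1, $(q,p)$ lies in $R(T\cup C)$. Hence the only subsets of $T\cup C$ that are tight for $\hat p$ are $\emptyset$ and $T$. Since $b\in T\setminus C$, the vector $r$ is interior. Moreover, $\tilde T=T\setminus C$ is a block of $\tilde v=v^{C,r}$ on $(T\cup Z)\setminus C$.

**Claim.** $T$ is maximal in $T\cup Z$ if and only if $\tilde T$ is a maximal block of $\tilde v$.

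A block $\tilde K\supsetneq\tilde T$ of $\tilde v$ lifts to a block of $v$ that contains $b$ and meets $Z$. By Proposition 3.2, $T$ can then be enlarged within $T\cup\tilde K\cup C$. This set is local, so local extension finds the enlargement.

Conversely, suppose that $T$ is not maximal. By Proposition 3.10 and integrality, $v(T\cup X)\ge q(T)+p(X)+1$ for some $X\subseteq Z$. Hence $\hat p\notin R(T\cup Z)$. Raise the prices on $Z\setminus C$ by the least common amount that brings the vector into $R(T\cup Z)$. By Proposition 3.1, some exchange $K\supsetneq T$ is now tight. The set $H=K\setminus(T\cup C)$ is nonempty.

No set $X\subseteq T\cup Z$ with $X\setminus C=H$ is tight. This is clear if $X\subseteq Z$, because the prices on $Z$ are interior. Otherwise $X\cap T$ is a nonempty proper subset of $T$. We can then replace $q$ by a base with a smaller sum on $X\cap T$. By Proposition 3.1 the vector stays in $R(T\cup Z)$, since all exchanges contain $T$. So $X$ was not tight.

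Thus $\tilde T$ and $\tilde T\cup H$ are tight for $\tilde v$, while $H$ is not. This gives $\tilde v(\tilde T\cup H)>\tilde v(\tilde T)+\tilde v(H)$, so $\tilde T$ is not maximal. The claim is proved.

Finally we compute an atlas of $\tilde v$. By (2.1), $(v/j)(X)\le v(X)$ for $X\subseteq C$, so $r$ is also interior for $v/j$. Restrict $v/j$ to $T\cup Z$ and project out the goods of $C$ one at a time, by Propositions 3.12 and 3.13. The resulting function is $u/j$, where $u=v^{C,r}$ on $((T\cup Z)\setminus C)+j$. The good $j$ is universal for $u$, so the first paragraph gives an atlas of $u$. Deleting $j$ gives an atlas of $\tilde v$. □

Start with the minor in which every good belongs to the endowment and the ground set is empty. Applying Proposition 3.14 once for each good computes an atlas efficiently.

We return to (P) under (3.2). If $a$ and $b$ are nonadjacent, put $C=W(a)\cup W(b)$. Both goods lie in $C$ and are adjacent to all of $E\setminus C$. Compute an atlas of $v^{C,\mathbf 0}$, and from it a maximal block containing $k$. The clique $B$ of Proposition 3.6 omits $a$ or $b$, and we discard an omitted good. The goods projected out lie in $W(a)\cup W(b)$ and, within Proposition 3.14, in one further set $W(j)$, as required.

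If (3.2) fails at a good $a$, we solve (P) on $E-a$ and on $N[a]$ and take the better answer. The second instance has fewer than $0.9m$ goods.

Let $h(m)$ be the time needed for (P) with at most $m$ goods. In all cases
$$h(m)\le h(m-1)+\Pi\cdot h(\lfloor0.9m\rfloor),$$
where $\Pi$ is polynomial in $n$ and the bit length. Prices, scaling and tie-breaking add $O(n)$ bits at each of the $O(\log n)$ levels of local problems, so $\Pi=(nL)^{O(1)}$. Hence $h(m)\le m\Pi\,h(\lfloor0.9m\rfloor)$, and $h(n)=(nL)^{O(\log n)}$. This proves Theorem 1.4.

### 3.5 Proofs of Propositions 1.2 and 1.5

*Proof of Proposition 1.2.* Let $D(p)=\{X,Y\}$ with $i\in Y\setminus X$. Let $\xi$ and $\eta$ be integral optimal solutions for $X$ and $Y$. If $\eta(i)\le\xi(i)$, they are feasible for $X+i$ and $Y-i$, respectively. Both of these sets are then demanded, so $Y=X+i$.

Otherwise take a circuit $\pi$ with $\pi(i)=1$ whose signs conform to $\eta-\xi$. Put
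$$A=\{a\in Y\setminus X\mid\pi(a)=1\},\qquad B=\{a\in X\setminus Y\mid\pi(a)=-1\}.$$
Then $\xi+\pi$ is feasible for $(X\setminus B)\cup A$, and $\eta-\pi$ is feasible for $(Y\setminus A)\cup B$. Again both sets are demanded, so $Y=(X\setminus B)\cup A$. Thus $\chi_Y-\chi_X$ agrees with $\pi$ on its support, and Proposition 2.1 applies. □

*Proof of Proposition 1.5.* (i) For each $S\subseteq E$, the function that equals $1$ at $S$ and $0$ elsewhere is a reorientation of the supermodular function $\prod_i\chi_X(i)$. Finding $S$ takes $2^n-1$ queries in the worst case.

(ii) Assign distinct numbers $c=4,8,12,\dots$ to the pairs $\{i,j\}\subseteq E$. Add $2n^2$ goods, each a substitute for every other good. For a set $X$, write $x_i=\chi_X(i)$, and let $z$ be the number of added goods in $X$. Let $v$ be $-\Lambda z^2$ plus one term for each pair:
$$-\max\{0,\ x_i+x_j+z-c-1\}\qquad\text{if }\sigma(i,j)=-1,$$
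$$[z=c]\,x_ix_j-([z\ge c]+[z>c])(x_i+x_j)\qquad\text{if }\sigma(i,j)=+1.$$
Here brackets denote indicators, and $\Lambda$ is large.

By strict concavity in $z$, an edge changes $z$ by at most one. By the symmetry of the added goods, it either swaps two of them and changes nothing else, or changes at most one of them. Edges of the first kind satisfy Proposition 2.1. For the second kind, note that at most one term is not affine on two consecutive values of $z$. That term is either a concave function of the sum of three variables, or is supermodular after the added good is reoriented. Hence $v$ is consistent.

At $z=c$ the second difference in $i$ and $j$ equals $\sigma(i,j)$. By (2.1), this determines the sign of the pair. □

## References

[1] E. Baldwin, P. Dütting, M. Feldman, and M. Schlesinger, Combinatorial contracts through demand types, arXiv:2604.15125 (2026).

[2] E. Baldwin and P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, Econometrica 87 (2019) 867–932.

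[3] D. G. Corneil, H. Lerchs, and L. Stewart Burlingham, Complement reducible graphs, Discrete Appl. Math. 3 (1981) 163–174.

[4] S. Fujishige, Submodular Functions and Optimization, 2nd ed. (Elsevier, Amsterdam, 2005).

[5] S. Fujishige and Z. Yang, A note on Kelso and Crawford's gross substitutes condition, Math. Oper. Res. 28 (2003) 463–469.

[6] D. Gale and T. Politof, Substitutes and complements in network flow problems, Discrete Appl. Math. 3 (1981) 175–186.

[7] F. Granot and A. F. Veinott, Jr., Substitutes, complements and ripples in network flows, Math. Oper. Res. 10 (1985) 471–497.

[8] M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).

[9] S. Iwata, L. Fleischer, and S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, J. ACM 48 (2001) 761–777.

[10] R. Jagadeesan and A. Teytelboym, The economics of equilibrium with indivisible goods, arXiv:2412.07946 (2024); accepted in Rev. Econom. Stud.

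[11] A. S. Kelso, Jr. and V. P. Crawford, Job matching, coalition formation, and gross substitutes, Econometrica 50 (1982) 1483–1504.

[12] X. Lang and Z. Yang, Utility functions, competitive equilibrium, and indivisibility, arXiv:2612.32975 (2026).

[13] K. Murota, Discrete Convex Analysis (SIAM, Philadelphia, 2003).

[14] K. Murota and A. Shioura, Substitutes and complements in network flows viewed as discrete convexity, Discrete Optim. 2 (2005) 256–268.

[15] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, J. Combin. Theory Ser. B 80 (2000) 346–355.

[16] N. Sun and Z. Yang, Equilibria and indivisibilities: gross substitutes and complements, Econometrica 74 (2006) 1385–1402.
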